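# The limits of prewhitening in Gaussian nonparametric panel data models with random effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how closely a random effects panel can be transformed into an i.i.d. regression sample of the same size with error variance $\tau^2$. The errors are Gaussian with known variance components, the $q$-dimensional regressors are i.i.d. with a known density, and the regression function lies in a Hölder ball of any order $\beta>0$. The smallest total variation error tends to one when $\tau^2$ is below an explicit threshold. Above the threshold we obtain its exact limit, and a procedure attaining it, for all $\beta$ other than $q/6,q/10,q/14,\ldots$. The limit is less than one and is a step function of $\beta$ that can jump only at these values.

*Keywords:* Nonparametrics; Panel data models; Random effects; Prewhitening; Le Cam deficiency

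*JEL classification:* C1; C14; C33

## 1. Introduction

Efficiency in nonparametric random effects models has mostly been studied one estimator at a time. Lin and Carroll (2000) show that conventional kernel weighting gains nothing from the error covariance. Wang (2003) constructs a kernel estimator that does gain, with a variance factor that we call $V$. See also Lin et al. (2004), Chen et al. (2008), Martins-Filho and Yao (2009) and Su et al. (2013).

Su and Ullah (2007), building on Ruckstuhl et al. (2000), suggest a general principle. A pilot fit turns the panel into pseudo-responses that resemble an i.i.d. sample with error variance $\tau^2$, where the user chooses $\tau$. A cross-section estimator is then applied. They study a local linear second step, and their theorem puts no lower limit on $\tau$. If the principle held literally, every cross-section method would inherit the gain.

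In this paper we determine how far the principle can be taken when the errors are Gaussian, the regressors are i.i.d., and both laws are known. We measure the quality of a transformation in total variation, so the best achievable error is a Le Cam deficiency. There are three findings.

First, no transformation works for $\tau^2<V$. Second, for $\tau^2>V$ we find the exact limit of the deficiency at every smoothness $\beta$ outside a discrete set. It is less than one. When $\beta>q/6$, the only remaining discrepancy is a common shift of the responses of order $n^{-1/2}$. Third, the unit labels must be discarded when $\beta<q/2$. If they are kept, one can do no better than add noise to the data.

The closest results in Le Cam theory compare regression with Gaussian white noise. See Brown and Low (1996) and Reiß (2008), and for dependent errors Schmidt-Hieber (2014) and Dette and Kroll (2022). That comparison requires $\beta>q/2$ (Brown and Zhang, 1998), whereas ours does not pass through white noise. We know of no earlier evaluation of the deficiency between a panel and a cross-section.

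Several tools are borrowed:

- the second moment formula for broken samples (Bai and Hsing, 2005; Jiao et al., 2025);
- the insertion of artificial observations (Low and Zhou, 2007; Axelrod et al., 2024);
- Hermite estimators and priors with prescribed moments (Lepski et al., 1999);
- discretized preliminary estimators (Le Cam and Yang, 2000).

The limit has the form of a deficiency between Gaussian shifts (Torgersen, 1991).

Section 2 describes the procedure, Section 3 states the results, and Section 4 evaluates them numerically.

## 2. The procedure

The model is
$$y_{it}=m(z_{it})+u_i+v_{it},\qquad i=1,\ldots,n,\quad t=1,\ldots,T, \tag{2.1}$$
where $z_{it}\in[0,1]^q$ has density $f$ and $m$ belongs to a Hölder ball $\mathcal M$ of order $\beta$. Put $N=nT$ and $\Sigma=\sigma_v^2I_T+\sigma_u^2i_Ti_T'$, with $i_T$ a vector of ones. Define
$$\kappa=\frac{\sigma_u^2}{\sigma_v^2+(T-1)\sigma_u^2},\qquad V=(1+\kappa)\sigma_v^2,\qquad b_k=1+(T-1)(-\kappa)^k,\qquad \lambda_k=\frac{V^k}{b_k}.$$
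The matrix $\Sigma^{-1}$ has diagonal entries $1/V$ and off-diagonal entries $-\kappa/V$. We have $V<\sigma_u^2+\sigma_v^2$ and $\lambda_1=\sigma_v^2+T\sigma_u^2$. Also $\lambda_k>V^k$ for odd $k$, and $0<\lambda_k<V^k$ for even $k$.

Let $P_m$ be the law of the panel. Let $Q_m$ be the law of $N$ i.i.d. pairs $(z,m(z)+e)$, with $z\sim f$ and $e\sim N(0,\tau^2)$ independent. With $d$ denoting total variation distance, the deficiency is
$$\delta_n(\tau)=\inf_{\mathcal T}\sup_{m\in\mathcal M}d(\mathcal TP_m,Q_m). \tag{2.2}$$
The infimum is over all randomized transformations $\mathcal T$ of the data.

Write $\varphi_v$ for the $N(0,v)$ density and $\mathrm{He}_k(x;v)=(-v)^k\varphi_v^{(k)}(x)/\varphi_v(x)$ for the Hermite polynomials, with $\mathrm{He}_k(x;0)=x^k$. Put $\varphi=\varphi_{\tau^2}$. The functions $\psi_k=\mathrm{He}_k(\cdot\,;\tau^2)/(\sqrt{k!}\,\tau^k)$ are orthonormal in $L^2(\varphi)$. Set $\alpha=\min(\beta/q,1/2)/5$, $J=\lceil1/\alpha\rceil$, and
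$$\mathcal K=\{1\}\cup\{k\text{ odd}:k\le q/(2\beta)\},\qquad S=\mathcal K\cup\{k\text{ even}:2\le k\le J\}.$$

Suppose that $\tau_0^2=\tau^2-V>0$. The procedure has four steps.

1. Set aside $\lceil\sqrt n\rceil$ units. From their first-period observations, compute the least squares fit $\tilde m$ by polynomials of degree less than $\beta$ on each of about $n^{1/4}$ congruent cubes. Let $g=m-\tilde m$. Let $M_k$ and $c_k$, $k\le J$, be the unknown moments and cumulants of $g(z)$ for $z\sim f$.

2. For the other units, form $r_{it}=y_{it}-\tilde m(z_{it})$ and $a_{it}=r_{it}-\kappa\sum_{s\ne t}r_{is}$. Put
$$\hat c_k=\big(k\text{th sample cumulant of the }a_{it}-V1\{k=2\}\big)/b_k,$$
and let $\hat M$ be the moments corresponding to the cumulants $\hat c$. Set $\bar M_k=\hat M_k$ for $k\in S$. For $k\notin S$, let $\bar M_k$ be the estimator $\check M_k$ of Lemma A.1 below.

3. For $\gamma\in\mathbb R^J$, define $d_j(\gamma)$ and a polynomial $p_\gamma$ by
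$$\exp\Big\{-\sum_{k=1}^J(b_k-1)\gamma_k\frac{s^k}{k!}\Big\}=\sum_{j\ge0}d_j(\gamma)\frac{s^j}{j!},\qquad p_\gamma=\sum_{j=1}^Jd_j(\gamma)\frac{\mathrm{He}_j(\cdot\,;\tau_0^2)}{j!\,\tau_0^{2j}}.$$
Let $G_\gamma$ be the density proportional to $\varphi_{\tau_0^2}(1+[p_\gamma])$, where $[\cdot]$ truncates to $[-1/2,1/2]$. Round $\hat c$ to a point $\hat\gamma$ of the grid $N^{-1/2}\mathbb Z^J$. Put $x_{it}=a_{it}+\xi_{it}$, with $\xi_{it}$ i.i.d. from $G_{\hat\gamma}$.

4. Partition $\mathbb R$ into finitely many intervals $I_\ell$, at least two and all of positive length, called bins. For $k\ge0$ let $w_k$ be the vector with entries $\int_{I_\ell}\psi_k\varphi$, and put
$$\Gamma=\operatorname{diag}(w_0)-w_0w_0',\qquad p(M)=w_0+\sum_{k=1}^J\frac{M_kw_k}{\sqrt{k!}\,\tau^k}.$$
Draw the desired bin counts
$$(N_\ell)=\operatorname{round}\{Np(\bar M)+\sqrt N Z\},\qquad Z\sim N\Big(0,\ \Gamma-\sum_{k\in S}\min(1,\lambda_k\tau^{-2k})\,w_kw_k'\Big). \tag{2.3}$$
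Here all coordinates but the last are rounded, and the last makes the sum equal to $N$. Among the points $(z_{it},x_{it})$ with $x_{it}\in I_\ell$, keep $N_\ell$ at random. If there are too few, add artificial points with $z\sim f$ and, independently, $x\sim\varphi$ conditioned on $I_\ell$. Report the $N$ pairs $(z,\tilde m(z)+x)$ in random order.

The output is arbitrary if a fit is undefined or a count is negative. Both events have vanishing probability.

The idea is as follows. Step 2 reduces the error variance to $V$, but it contaminates each observation with the pilot errors of the other periods. Step 3 adds noise that deconvolves this contamination. Shuffling then hides the dependence within units, except for its effect on the fluctuations of the residual histogram. Step 4 corrects these fluctuations by changing $O_p(\sqrt N)$ points.

## 3. Asymptotic property

We use the following assumptions.

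**A1.** $T\ge2$ is fixed, $u_i\sim N(0,\sigma_u^2)$ and $v_{it}\sim N(0,\sigma_v^2)$, with known positive variances. All the $u_i$, $v_{it}$ and $z_{it}$ are independent.

**A2.** The $z_{it}$ have a common known density $f$, continuous and positive on $[0,1]^q$.

**A3.** $\mathcal M$ is a ball of positive radius, centered at zero, in the Hölder space of order $\beta>0$. Thus the derivatives of order at most $\lceil\beta\rceil-1$ are bounded, and those of the highest order are Hölder with exponent $\beta-\lceil\beta\rceil+1$.

For $k\in\mathcal K$ put $\omega_k=\max(1,\lambda_k/\tau^{2k})$, and let $\pi=\bigotimes_{k\in\mathcal K}N(0,\omega_k-1)$. For $\theta\in\mathbb R^{\mathcal K}$, define $Q_{m,\theta}$ like $Q_m$, but with error density proportional to $\varphi\,(1+N^{-1/2}\sum_k\theta_k\psi_k)_+$.

**Theorem 3.1.** *Let A1–A3 hold.*

*(i) If $\tau^2<V$, then $\delta_n(\tau)\to1$.*

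*(ii) If $\tau^2>V$ and $\beta\notin\{q/6,q/10,q/14,\ldots\}$, then*
$$\lim_{n\to\infty}\delta_n(\tau)=d\Big(\bigotimes_{k\in\mathcal K}N(0,\omega_k),\ \bigotimes_{k\in\mathcal K}N(0,1)\Big)<1, \tag{3.1}$$
*and the procedure in (iii) attains this limit.*

*(iii) If $\tau^2>V$, then for every $\beta>0$ there is a slowly refining sequence of partitions for which the procedure $\mathcal T_n$ of Section 2 satisfies*
$$\sup_{m\in\mathcal M}d\Big(\mathcal T_nP_m,\int Q_{m,\theta}\,d\pi(\theta)\Big)\to0 .$$

**Corollary 3.2.** *Let A1–A3 hold and $\tau^2>V$.*

*(i) Along any sequence in $\mathcal M$, $\mathcal T_nP_m$ is contiguous to $Q_m$.*

*(ii) If $\beta>q/6$, then $\mathcal T_nP_m$ is within $o(1)$ of the mixture of $Q_{m+U/\sqrt N}$ over $U\sim N(0,(\lambda_1-\tau^2)_+)$. Hence any statistic that is unchanged by adding a constant to all responses has, up to $o(1)$, the same law under $\mathcal T_nP_m$ as under $Q_m$. The error is uniform over $m$ and over such statistics.*

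The pseudo-responses of Su and Ullah stay attached to their units. Let $\delta_n^0(\tau)$ be (2.2) restricted to transformations that alter only the responses and leave each $z_{it}$ in position $(i,t)$.

**Theorem 3.3.** *Let A1–A3 hold and $\beta<q/2$. Then $\delta_n^0(\tau)\to1$ if $\tau^2<\sigma_v^2+T\sigma_u^2$, and $\delta_n^0(\tau)=0$ otherwise.*

The proofs are in the Appendix. Four remarks follow.

(a) The steps in (3.1) have a simple source. Variation of $m$ on scales finer than $n^{-1/q}$ cannot be estimated, and it acts as noise of size $n^{-\beta/q}$. Its $k$th moment is visible at the root-$n$ scale when $k<q/(2\beta)$. The cross-section estimates this moment with variance $k!\tau^{2k}/N$, and the panel with variance $k!\lambda_k/N$. Since prewhitened errors are negatively correlated, the panel is worse at the odd moments when $\tau^2$ is near $V$. For odd $k\ge3$, the jump at $\beta=q/(2k)$ occurs exactly when $\lambda_k>\tau^{2k}$.

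(b) Take $\beta=2$, as in Su and Ullah, whose bandwidth conditions force $q\le3$. Corollary 3.2(ii) holds for $q\le11$. It covers every shift-invariant estimator of the derivatives of $m$, together with its bandwidth selector and confidence set if these are also shift invariant. Corollary 3.2(i) transfers convergence rates in probability for every $q$. By contrast, Theorem 3.3 rules out any useful whitening with the labels kept once $q\ge5$.

(c) Theorem 3.1 of Su and Ullah gives the variance factor $\tau^2$ even for arbitrarily small $\tau$. The term $B_{13}$ discarded in their proof contains $\tau\tilde p_d-1$ times a twice-smoothed error, where $\tilde p_d$ is the diagonal entry of $\Sigma^{-1/2}$. With an undersmoothed first step this is of leading order unless $\tau=1/\tilde p_d$. We do not use their theorem.

(d) We do not determine the limit at $\tau^2=V$. At the excluded values of $\beta$, our proofs only place the limit points between the two adjacent steps. The positive results rely on A1 and A2 as stated.

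## 4. Numerical illustration

The numbers below are evaluations of the formulas, not simulations. We take $T=4$ and $\sigma_u^2=\sigma_v^2=1$, as in the Monte Carlo study of Su and Ullah. Then $V=1.25$, $\lambda_1=5$ and $\lambda_3^{1/3}\approx1.270$. The raw error variance is $2$, and their choice $\tau=1/\tilde p_d$ gives $\tau^2\approx1.346$.

For $\beta>q/6$ and $V<\tau^2<5$, the limit (3.1) equals $2\{\Phi(x)-\Phi(x/\sqrt{\omega_1})\}$, where $x^2=\omega_1\log\omega_1/(\omega_1-1)$ and $\Phi$ is the standard normal distribution function. It is $0.22$ at $\tau^2=2$ and $0.31$ at $\tau^2=1.346$. It approaches $0.32$ as $\tau^2\downarrow1.25$, and it is $1$ below that value.

In this design the later steps appear only for $\tau^2<\lambda_3^{1/3}$. They matter more when the random effect dominates. With $T=2$ and $\sigma_u^2=9\sigma_v^2$, the ratios $\omega_1,\omega_3,\omega_5$ approach $10$, $3.69$ and $2.44$ as $\tau^2\downarrow V$.

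## Appendix A

Constants $C$ do not depend on $n$ or $m$, and $\|\cdot\|$ is the $L^2(\varphi)$ norm unless stated otherwise. The squared total variation between product measures is at most the sum of the $\chi^2$ divergences of their factors. For centered jointly normal $\zeta,\zeta'$ with variances $v,v'$, and for $v''\ge0$,
$$E\,\mathrm{He}_k(x+\zeta;v+v'')=\mathrm{He}_k(x;v''),\qquad E\,\mathrm{He}_k(\zeta;v)\mathrm{He}_j(\zeta';v')=1\{j=k\}\,k!\operatorname{cov}(\zeta,\zeta')^k. \tag{A.1}$$

We also need a standard fact about the piecewise polynomial fit $\hat m$ from $n'$ first-period observations on $D\le(n')^{1-\epsilon}$ cubes. By Bernstein's inequality, with probability tending to one all the rescaled Gram matrices have eigenvalues of order $n'/D$. Given such a design,
$$m-\hat m=\rho+\zeta,\qquad \sup|\rho|\le CD^{-\beta/q},\qquad v(z):=\operatorname{var}\zeta(z)\le CD/n'. \tag{A.2}$$
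Here $\rho$ is nonrandom, $\zeta$ is centered Gaussian and independent across cubes, $v$ is known, and $\sup|\zeta|=O_p(\sqrt{D\log n'/n'})$.

In particular, $\sup|g|\le n^{-\alpha}$ with probability tending to one, uniformly in $m$. Until the end of the proof of Theorem 3.1(iii), we condition on the units set aside. We argue along an arbitrary sequence $(m,\tilde m)$ satisfying this bound, which gives uniformity. Write $A_i=(a_{i1},\ldots,a_{iT})'$.

**Lemma A.1.** *(i) Both $\sqrt N(\hat c-c)$ and $\sqrt N(\hat M-M)$ converge in law to $\bigotimes_{k=1}^JN(0,k!\lambda_k)$.*

*(ii) If $k\ge2$ and $k>q/(2\beta)$, there is an estimator with $\check M_k=M_k+o_p(N^{-1/2})$.*

**Proof.** (i) We have $a_{it}=g(z_{it})-\kappa\sum_{s\ne t}g(z_{is})+\text{noise}$, where the noise vector is $N(0,V^2\Sigma^{-1})$. So the $k$th cumulant of $a_{it}$ is $b_kc_k+V1\{k=2\}$.

The law of $A_i$ converges, with all moments, to the normal law with variances $V$ and correlations $-\kappa$. The influence function of the $k$th cumulant at $N(0,V)$ is $\mathrm{He}_k(\cdot\,;V)$. By the central limit theorem over units and (A.1), the sample cumulants are asymptotically normal and independent, with variances $k!V^kb_k/N$. Divide by $b_k$, and note that the map from cumulants to moments has identity Jacobian at zero.

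(ii) Split the first-period observations into two halves, and put $\sigma^2=\sigma_u^2+\sigma_v^2$. Compute $\hat m$ from the first half with $D\asymp n^{1-\epsilon}$, where $k\beta(1-\epsilon)>q/2$. Let $\check M_k$ be the average over the second half of
$$\mathrm{He}_k(y-\tilde m(z);\sigma^2)-\mathrm{He}_k(y-\hat m(z);\sigma^2+v(z)).$$
Given the first half, this summand has variance $o_p(1)$, because $g$, $m-\hat m$ and $v$ tend to zero uniformly. By (A.1), its conditional mean is $M_k-\int\mathrm{He}_k(\rho+\zeta;v)f$.

Given the design, the last integral has mean $\int\rho^kf=o(n^{-1/2})$. By independence across cubes, its variance is at most $CD^{-1}\sup v(\rho^2+v)^{k-1}=o(1/n)$. □

**Lemma A.2.** *Fix $R$, and let $\max_k|\gamma_k-c_k|\le RN^{-1/2}$ and $\xi_{it}\sim G_\gamma$. Then $a_{it}+\xi_{it}-g(z_{it})$ is independent of $z_{it}$ and has density*
$$\varphi\,\{1+N^{-1/2}(F+o(1))\}. \tag{A.3}$$
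*Here $F\in\operatorname{span}(\psi_1,\ldots,\psi_J)$, $\|F\|\le C_R$, and the $o(1)$ is in $L^2(\varphi)$.*

**Proof.** Independence follows from A1. The density is $\varphi_V*\nu*G_\gamma$, where $\nu$ is the law of $-\kappa\sum_{s\ne t}g(z_{is})$. This law has cumulants $(b_k-1)c_k$ and moments $\nu_l=O(n^{-\alpha l})$. Also $d_j(c)=O(n^{-\alpha j})$ and $d_j(\gamma)=d_j(c)+O(N^{-1/2})$.

Call a term negligible if it is bounded by $o(N^{-1/2})\varphi(x)e^{C|x|}$. Since
$$|p_\gamma-[p_\gamma]|\le2^J|p_\gamma|^{J+1}\le Cn^{-\alpha(J+1)}(1+|x|)^{J(J+1)}$$
and $\alpha J\ge1$, truncation and normalization contribute negligibly after convolution. Without them, Taylor's formula gives the density as
$$\sum_{j=0}^J\frac{(-1)^jd_j(\gamma)}{j!}(\varphi*\nu)^{(j)}=\sum_{j,l=0}^J\frac{(-1)^{j+l}d_j(\gamma)\nu_l}{j!\,l!}\varphi^{(j+l)}+\text{negligible}.$$

At $\gamma=c$, the series $\sum d_js^j/j!$ and $\sum\nu_ls^l/l!$ are reciprocal up to degree $J$. So the terms with $1\le j+l\le J$ cancel, and those with $j+l>J$ are negligible. Replacing $c$ by $\gamma$ adds $\sum_{j=1}^J(-1)^j\{d_j(\gamma)-d_j(c)\}\varphi^{(j)}/j!$ and negligible terms. This sum is $N^{-1/2}F\varphi$. □

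Let $\mathcal P$ be the projection in $L^2(\varphi)$ onto the functions that are constant on bins, and put
$$\epsilon_{\mathcal P}^2=\sum_{j\ge1}(V/\tau^2)^j\|\psi_j-\mathcal P\psi_j\|^2 .$$
This can be made arbitrarily small by refining the partition. For $F$ in the span of $\psi_1,\ldots,\psi_J$, we have $\|F-\mathcal PF\|\le C\|F\|\epsilon_{\mathcal P}$.

Let $\mu^0$ be the law of $(z,g(z)+e)$ with $e\sim\varphi$. Let $\mu$ be the same law when $e$ has a density of the form (A.3). Write $\mu(I_\ell)$ for the probability that the second coordinate lies in $I_\ell$, and $\mu_\ell$ for the conditional law given this event. Use the same notation for $\mu^0$.

**Lemma A.3.** *For a fixed partition,*
$$\mu^0(I_\ell)=p_\ell(M)+o(N^{-1/2}),\qquad \mu(I_\ell)=\mu^0(I_\ell)+N^{-1/2}\Big(\int_{I_\ell}F\varphi+o(1)\Big),$$
$$N\sum_\ell\mu(I_\ell)\,\chi^2(\mu_\ell,\mu^0_\ell)=\|F-\mathcal PF\|^2+o(1).$$

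**Proof.** The first claim follows by expanding $\varphi(x-g(z))$ to order $J$. For the other two, note that $d\mu/d\mu^0=1+N^{-1/2}\{F(x-g(z))+o(1)\}$ in $L^2(\mu^0)$, that $g\to0$, and that
$$\chi^2(\mu_\ell,\mu^0_\ell)=\{\mu^0(I_\ell)/\mu(I_\ell)\}^2\operatorname{var}_{\mu^0_\ell}(d\mu/d\mu^0).\qquad\square$$

**Lemma A.4.** *Let $(W_i,X_i)$, $i\le n$, be i.i.d., with a square integrable density $K$ relative to the product of the marginals. Let its singular values be $1=\varrho_0>\varrho_1\ge\varrho_2\ge\cdots$.*

*Given a finite partition, draw $\tilde X_i$ from the marginal law of $X$ conditioned on the cell containing $X_i$. Let $\tilde K$ be the corresponding density of $(W_i,\tilde X_i)$. Suppose the $W_i$ are observed in order and the other sample is observed without order. Then the squared total variation distance between observing the $X_i$ and the $\tilde X_i$ is at most*
$$\exp\Big(\frac{\|K\|^2}{1-\varrho_1^2}\Big)\frac{\|K\|^2-\|\tilde K\|^2}{1-\varrho_1^2},$$
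*with norms taken in $L^2$ of the product of the marginals.*

**Proof.** Relative to independent samples, the likelihood ratio $\mathcal L$ is the average of $\prod_iK(W_i,X_{\varsigma(i)})$ over permutations $\varsigma$. By Theorem 1 of Jiao et al. (2025) with equal sample sizes, $E\mathcal L^2$ is the coefficient of $s^n$ in $\prod_{j\ge0}(1-s\varrho_j^2)^{-1}$. This is the sum of all monomials of degree at most $n$ in $\varrho_1^2,\varrho_2^2,\ldots$.

The ratio $\tilde{\mathcal L}$ for $\tilde K$ is the conditional expectation of $\mathcal L$ given the $W_i$ and the cells. The operator $\tilde K$ is $K$ composed with a projection, so $\tilde\varrho_j\le\varrho_j$. Comparing monomials,
$$E(\mathcal L-\tilde{\mathcal L})^2=E\mathcal L^2-E\tilde{\mathcal L}^2\le\prod_{j\ge1}\frac1{1-\varrho_j^2}-\prod_{j\ge1}\frac1{1-\tilde\varrho_j^2}\le\Big(\prod_{j\ge1}\frac1{1-\varrho_j^2}\Big)\sum_{j\ge1}\frac{\varrho_j^2-\tilde\varrho_j^2}{1-\varrho_1^2}.$$
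The stated bound follows. □

**Proof of Theorem 3.1(iii).** Fix the partition.

*Step 1: the counts.* Evaluate the covariance of $Z$, as a quadratic form, at a nonconstant vector. The result is at least the squared distance in $L^2(\varphi)$ from the corresponding step function to the polynomials of degree at most $J$. That distance is positive. So $Z$ is well defined and nondegenerate on the hyperplane of vectors summing to zero.

By Lemma A.1(ii), we may therefore replace each $\check M_k$ in (2.3) by $M_k$. This changes the joint law of the data and the counts by $o(1)$ in total variation. The counts now depend only on the $A_i$ and $Z$.

Adding an independent nondegenerate normal vector turns weak convergence into convergence in total variation. Also $\lambda_k<\tau^{2k}$ for even $k$. By Lemmas A.1(i) and A.3, the law of $(N_\ell)$ is thus within $o(1)$ of the rounding of
$$N\Big(\big(N\mu^0(I_\ell)\big)_\ell,\ N\Big\{\Gamma+\sum_{k\in\mathcal K}(\omega_k-1)w_kw_k'\Big\}\Big). \tag{A.4}$$

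Call the *ideal output* the sample obtained by drawing $N_\ell$ points independently from each $\mu^0_\ell$ and ordering all points at random. We compare it with the actual points $(z,x)$, jointly with the $A_i$. In Steps 2 and 3, $\hat\gamma$ is replaced by a nonrandom $\gamma$ as in Lemma A.2. Then each $X_{it}=(z_{it},x_{it})$ has a law $\mu$ as in Lemma A.3.

*Step 2: removing the dependence.* Fix $t$, and apply Lemma A.4 to $X_{it}$ and $W_i=(A_i,(z_{is})_{s\ne t})$, with cells given by the bins. Their joint Lebesgue density is
$$\prod_{s=1}^Tf(z_s)\;\varphi_{V^2\Sigma^{-1}}\big(A-V\Sigma^{-1}(g(z_s))_s\big)\;G_\gamma(x-a_t),$$
where the middle factor is a multivariate normal density. This density and its two marginals converge pointwise to their versions with $g=0$ and $G_\gamma=\varphi_{\tau_0^2}$. Each stays within a factor $Ce^{C(|A|+|x|)}$ of its limit, above and below.

In the limit, $K=\varphi_{\tau_0^2}(x-a_t)/\varphi(x)$. This is Mehler's kernel, with singular values $(V/\tau^2)^{j/2}$ and singular functions $\psi_j(x)$. Its squared norm is a finite Gaussian integral, which stays finite after multiplication by $e^{C(|A|+|x|)}$.

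By dominated convergence, the joint density divided by the square root of the product of its marginals converges in Lebesgue $L^2$. The same is true when $X$ is replaced by its bin. Hence $\varrho_1^2\to V/\tau^2<1$, $\|K\|$ is bounded, and $\|K\|^2-\|\tilde K\|^2\to\epsilon_{\mathcal P}^2$.

The points of the other periods, resampled or not, can be generated from $W_i$ and independent randomness. So we may resample the periods one after another. At a total cost of $C\epsilon_{\mathcal P}+o(1)$, the unordered points are replaced by points that are independent with laws $\mu_\ell$, given the $A_i$ and all the bins. By Lemmas A.2 and A.3, we may then replace $\mu_\ell$ by $\mu^0_\ell$ at a cost of $C_R\epsilon_{\mathcal P}+o(1)$.

*Step 3: deletion and insertion.* The available and the desired counts are both $N\mu^0(I_\ell)+O_p(\sqrt N)$. Random deletion preserves the i.i.d. property within a bin.

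Suppose $j=O_p(\sqrt N)$ artificial points are inserted in bin $\ell$. Their law has $\chi^2$ divergence $o(1)$ from $\mu^0_\ell$; call it $\chi_\ell^2$. After random ordering, the divergence of the bin's contents from an i.i.d. sample is $E(1+\chi_\ell^2)^{O}-1$. Here $O$ is the overlap of two independent random $j$-subsets of $N_\ell$ positions. By the convex ordering of the hypergeometric and binomial laws (Hoeffding, 1963, Theorem 4), this is at most $\exp(j^2\chi_\ell^2/N_\ell)-1=o_p(1)$.

Thus, jointly with the $A_i$, the output based on $\gamma$ is within $C_R\epsilon_{\mathcal P}+o(1)$ of the ideal output.

*Step 4: the estimated $\gamma$.* The event $\{\hat\gamma=\gamma\}$ is determined by the $A_i$, and the ideal output does not depend on $\gamma$. At most $(2R+1)^J$ grid points satisfy the condition of Lemma A.2. Summing over them, the actual output is within
$$P\big(\max_k|\hat\gamma_k-c_k|>RN^{-1/2}\big)+C_R\epsilon_{\mathcal P}+o(1) \tag{A.5}$$
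of the ideal output, for a new constant $C_R$.

*Step 5: identifying the ideal output.* In the coordinates $(z,y-\tilde m(z))$, the sample $Q_{m,\theta}$ is i.i.d. from a law $\mu$ with $F=\sum_k\theta_k\psi_k$. By Lemma A.3, its laws within bins can be replaced by $\mu^0_\ell$ at a cost of $C|\theta|\epsilon_{\mathcal P}+o(1)$.

By the local limit theorem, its multinomial counts are within $o(1)$ of the rounding of a normal vector with mean $(N\mu^0(I_\ell))_\ell+\sqrt N\sum_k\theta_kw_k$ and covariance $N\Gamma$. Mixing these normal laws over $\pi$ gives (A.4). So $\int Q_{m,\theta}\,d\pi$ is within $C\epsilon_{\mathcal P}+o(1)$ of the ideal output.

By Lemma A.1(i), the first term of (A.5) is small for large $R$. Choose $R$ first and the partition second, and conclude by a diagonal argument. □

The lower bounds rest on the following observation.

**Lemma A.5.** *Consider priors on $\mathcal M$ indexed by $n$ and by a finite-dimensional $\theta$. Suppose that the mixtures of $P_m$ are locally asymptotically normal (LAN) in $\theta$ with information $\Lambda_1^{-1}$. Suppose that under the mixtures of $Q_m$ some statistic satisfies $\hat\theta-\theta\Rightarrow N(0,\Lambda_0)$ for every $\theta$. If $\Lambda_1-\Lambda_0$ is positive definite, then*
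$$\liminf_n\delta_n(\tau)\ge d\big(N(0,\Lambda_1),N(0,\Lambda_0)\big).$$

**Proof.** The set $\mathcal E$ where the $N(0,\Lambda_0)$ density is at least the $N(0,\Lambda_1)$ density is a centered ellipsoid. Apply $\hat\theta$ to the output of nearly optimal transformations. For each $\theta$, the resulting panel estimator satisfies
$$P(\hat\theta-\theta\in\mathcal E)\ge N(0,\Lambda_0)(\mathcal E)-\delta_n(\tau)-o(1).$$
We use the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) with loss $1\{\cdot\notin\mathcal E\}$. It says that, for any estimator,
$$\inf_{\Theta\text{ finite}}\ \limsup_n\ \min_{\theta\in\Theta}P(\hat\theta-\theta\in\mathcal E)\le N(0,\Lambda_1)(\mathcal E).$$
Combining the two displays proves the lemma. □

**Proof of Theorem 3.1(i).** Take polynomials $m_1,\ldots,m_j$ that have mean zero and are orthonormal in $L^2(f)$. Put $m=N^{-1/2}\sum_l\theta_lm_l$. The panel is LAN with $\Lambda_1=VI_j$, and least squares in the cross-section gives $\Lambda_0=\tau^2I_j$. The bound of Lemma A.5 tends to one as $j\to\infty$. □

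**Proof of Theorem 3.1(ii).** The family $Q_{m,\theta}$ is LAN with identity information, and its likelihood ratios depend only on the errors. So $d(\int Q_{m,\theta}\,d\pi,Q_m)$ does not depend on $m$ and converges to the right side of (3.1). With part (iii), this gives the upper bound.

For the lower bound, only $\mathcal K_+=\{k\in\mathcal K:\omega_k>1\}$ matters, and there is nothing to prove if it is empty. If $\mathcal K_+=\{1\}$, apply Lemma A.5 to the constants $m=\theta/\sqrt N$, for which $\Lambda_1=\lambda_1$ and $\Lambda_0=\tau^2$. Otherwise let $\bar k=\max\mathcal K_+$. Then $\bar k\ge3$ and $2\bar k\beta<q$.

*The priors.* Choose $\epsilon>0$ with $2\bar k\beta(1+\epsilon)<q$, and divide $[0,1]^q$ into $D\asymp n^{1+\epsilon}$ congruent cubes. Let $B$ be a nonzero smooth function with $0\le B\le1$, supported inside the open unit cube. Let $B_n$ consist of a rescaled copy of $B$ on each cube. Put $m=h_lB_n$ on cube $l$, with heights $|h_l|\le\eta=\eta_0D^{-\beta/q}$. For small $\eta_0$, all such $m$ lie in $\mathcal M$. Moreover $\sqrt N\eta^{\bar k}\to\infty$.

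Take polynomials $L_k$ with $\frac12\int_{-1}^1x^jL_k(x)\,dx=1\{j=k\}$ for $0\le j\le\bar k$. Let the heights be i.i.d. on $[-\eta,\eta]$ with density
$$\frac1{2\eta}\Big\{1+N^{-1/2}\sum_{k\in\mathcal K_+}\theta_k\eta^{-k}L_k(h/\eta)\Big\},$$
which is positive for large $n$. For smooth $F$, Taylor's formula gives
$$E_\theta F(h)-E_0F(h)=N^{-1/2}\Big\{\sum_k\theta_k\frac{F^{(k)}(0)}{k!}+O\Big(\eta\sup_{|h|\le\eta}|F^{(\bar k+1)}(h)|\Big)\Big\}. \tag{A.6}$$

*The panel.* Link two units if they have regressors in a common cube. Call a unit isolated if it has no links and its regressors lie in distinct cubes. The expected number of other units is $O(n^2/D)=o(n)$. Counting spanning trees, the expected number of connected sets of $j$ units is $O(n\cdot n^{-\epsilon(j-1)})$. So with probability tending to one, all components have size at most a fixed constant.

Condition on the design, whose law does not involve $\theta$. The components are then independent under the mixture. Within a component with response vector $y$, change the laws of the heights one at a time and apply (A.6). The ratio of the densities under $\theta$ and $0$ is $1+O(N^{-1/2})e^{C|y|}$, so their $\chi^2$ divergence is $O(1/N)$. The units that are not isolated therefore contribute $o_p(1)$ to the log likelihood ratio.

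For an isolated unit with response vector $Y_i$, the same argument gives the ratio
$$1+N^{-1/2}\Big\{\sum_k\theta_k\Delta_{ik}+o(1)e^{C|Y_i|}\Big\},\qquad \Delta_{ik}=\frac1{k!}\sum_tB_n(z_{it})^k\,\mathrm{He}_k\big((\Sigma^{-1}Y_i)_t;1/V\big).$$
These ratios are independent with mean one, and the terms in braces have bounded fourth moments. The law of $Y_i$ tends to $N(0,\Sigma)$, and $\int B_n^kf\to\int B^k$ because $f$ is continuous. By (A.1), the law of large numbers and Lyapunov's theorem, the mixtures are LAN with diagonal information
$$(\Lambda_1^{-1})_{kk}=\frac{\int B^{2k}+(T-1)(-\kappa)^k(\int B^k)^2}{k!\,V^k}.$$

*The cross-section.* Given $m$, the statistics $N^{-1/2}\sum_j\mathrm{He}_k(y_j;\tau^2)$ have means $\sqrt N\int m^kf$. After centering they converge to independent $N(0,k!\tau^{2k})$ variables, because $\sup|m|\to0$.

Under the prior, $\sqrt N\int m^kf$ has mean $(\sqrt NE_0h^k+\theta_k)\int B_n^kf$ and variance $O(N\eta^{2k}/D)=o(1)$. Subtracting the known part of the mean and dividing by $\int B^k$ gives a statistic $\hat\theta$ with $\Lambda_0=\operatorname{diag}\{k!\tau^{2k}/(\int B^k)^2\}$.

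Finally let $B$ increase to one. Then $\Lambda_1\to\operatorname{diag}(k!\lambda_k)$ and $\Lambda_0\to\operatorname{diag}(k!\tau^{2k})$, and Lemma A.5 yields (3.1). □

**Proof of Corollary 3.2.** Each $Q_{m,\theta}$ is contiguous to $Q_m$ by LAN. So is the mixture, by dominated convergence, and (i) follows from Theorem 3.1(iii).

If $\beta>q/6$, then $\mathcal K=\{1\}$. The error density of $Q_{m,\theta}$ is then within Hellinger distance $o(N^{-1/2})$ of $\varphi(\cdot-\tau\theta/\sqrt N)$. Taking $U=\tau\theta$ gives (ii). □

**Proof of Theorem 3.3.** If $\tau^2\ge\lambda_1$, add independent $N(0,\tau^2I_T-\Sigma)$ noise to each unit.

Now let $\tau^2<\lambda_1$. Use the cubes above with $2\beta(1+\epsilon)<q$, so that $n\eta^2\to\infty$. Take $B=1$ on a subcube, and let the heights be independent and equal to $\pm\eta$ with equal probabilities.

Let $\mathcal I$ be the set of isolated units all of whose regressors lie in $\{B_n=1\}$. Then $|\mathcal I|\asymp n$ with probability tending to one. Condition on the design. For $i\in\mathcal I$, let $\bar h_i$ be the average of the unit's heights and $\bar y_i^*$ the average of its output responses. Under the mixture of $Q_m$,
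$$\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\bar y_i^{*2}\xrightarrow{p}\frac{\tau^2}T,\qquad \frac1{|\mathcal I|\eta^2}\sum_{i\in\mathcal I}\bar h_i\bar y_i^*\xrightarrow{p}\frac1T. \tag{A.7}$$

Consider instead any transformation of the panel that keeps the regressors in place. Given the data and the randomization, the $\bar h_i$, $i\in\mathcal I$, are independent and bounded by $\eta$. Expanding the posterior, their conditional means are
$$\hat h_i=\eta^2\{T^{-1}i_T'\Sigma^{-1}Y_i+o(1)e^{C|Y_i|}\}.$$
Hence $|\mathcal I|^{-1}\eta^{-4}\sum\hat h_i^2\to1/(T\lambda_1)$ in probability.

Fix $\tau_1$ with $\tau^2<\tau_1^2<\lambda_1$. On the event $|\mathcal I|^{-1}\sum\bar y_i^{*2}\le\tau_1^2/T$, the inequalities of Chebyshev and Cauchy–Schwarz give
$$\frac1{|\mathcal I|\eta^2}\sum_{i\in\mathcal I}\bar h_i\bar y_i^*\le\frac{\tau_1}{T\sqrt{\lambda_1}}+o_p(1)+O_p\Big(\frac1{\eta\sqrt n}\Big).$$
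Since $\tau_1/\sqrt{\lambda_1}<1$, this is incompatible with (A.7). So there is an event, determined by $m$ and the output, whose probability averaged over the prior tends to one under $Q_m$ and to zero under $\mathcal TP_m$. It follows that $\delta_n^0(\tau)\to1$. □
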